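\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\def\mU{\mathcal{U}}
\def\mV{\mathcal{V}}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mC{\mathcal{C}}
\def\mT{\mathcal{T}}
\def\mO{\mathcal{O}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{Example}[section]

\begin{document}
\title{A short proof of the error and computation bounds for sequential decoding
with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming coding of a finite-alphabet IID source is considered, with a random tree code at
the encoder and a Stack Algorithm aided by side information at the decoder. Palaiyanur and
Sahai proved that this scheme attains the random coding exponent with delay for a suitable
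bias. They also gave conditions on the rate and bias under which its $\rho^{th}$ moment of
computation is bounded, for $0<\rho\le1$. Their four theorems, two for a noiseless link and
two for a discrete memoryless channel, are derived here from one short lemma, with the same
exponents and the same ranges of bias. The side information and channel outputs are held
fixed until the last step. Bayes' rule then shows that the true path and the wrong paths
contribute the same random factor at each time, up to known constants. Non-integer rates are
included. An example shows that the computation theorem, with its stated range of bias, does
not extend to $\rho=2$.
\end{abstract}

\section{Introduction}

This paper concerns the compression of a stream of source symbols $U_1,U_2,\ldots$ for a
decoder that observes a correlated stream $V_1,V_2,\ldots$, which the encoder does not see.
When the pairs $(U_i,V_i)$ are independent and identically distributed (IID), Slepian and
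Wolf \cite{SlepianWolf} showed that every rate above the conditional entropy suffices, and
Gallager \cite{GallagerSI} found the random coding exponent for block codes. Chang, Draper
and Sahai \cite{CDS} obtained the same exponent as a function of delay, using tree codes with
maximum likelihood or universal decoding.

Those decoders search all source strings. Sequential decoding avoids the exhaustive search,
and was applied to data compression by Koshelev \cite{Koshelev}; see also Hellman
\cite{Hellman}. Palaiyanur and Sahai \cite{PS} added side information and analyzed a stack
decoder with a variable bias. They bounded its probability of error and its computation, both
over a noiseless link and over a discrete memoryless channel (DMC).

The difficulty in such an analysis is that a stack decoder compares paths of different
lengths. The proofs in \cite{PS}, which adapt those of Jelinek \cite{Jelinek}, write each
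comparison as a sum over the true and wrong source strings, the side information and, if there
is a channel, its inputs and outputs. The strings are cut where the shorter path ends, and the
pieces are evaluated separately. This is done four times, according to which path is longer and
whether the link is noisy, and it produces six exponent functions.

Our approach is to hold the side information and the channel outputs fixed. The decoder's
metric is then a log-posterior, and Bayes' rule shows that a single number $h_i$ governs both
the wrong paths and the true path at time $i$. Each side of the comparison becomes a product of
the $h_i$ over its own length, so nothing has to be cut before averaging. The six exponent
functions enter only as three moments of $h_i$. Table \ref{table:relation} shows what this
replaces. We also obtain explicit constants and cover non-integer rates, which are asserted
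but not treated in the proofs of \cite{PS}.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|l|c|}
\hline
Result & Statement in \cite{PS} & Calculation in \cite{PS} & Here, from Lemma \ref{lem:main}\\
\hline
Error exponent, noiseless link & Thm. 1 & Sec. VI-B (wrong path longer)
  & Thm. \ref{thm:error} with $\lambda=0$\\
Error exponent, DMC & Thm. 2 & Sec. VI-C (wrong path longer)
  & Thm. \ref{thm:error} with $R=0$\\
Computation, noiseless link & Thm. 3 & Sec. VI-D (true path longer)
  & Thm. \ref{thm:comp} with $\lambda=0$\\
Computation, DMC & Thm. 4 & Sec. VI-E (true path longer)
  & Thm. \ref{thm:comp} with $R=0$\\
\hline
\end{tabular}
\caption{Relation of this paper to the theorems and proofs of \cite{PS}.}
\label{table:relation}
\end{table}

The individual tools are classical. The Chernoff parameter $1/(1+\rho)$, followed by Jensen's
inequality, is Gallager's \cite{GallagerBook}. Sorting comparisons by the lengths of the two
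paths is taken from \cite{Jelinek} and \cite{PS}, and fractional moments of computation go back
to Falconer \cite{Falconer}. Massey \cite{Massey} interpreted the Fano metric as a posterior
probability. Viewing the true path as a reweighted copy of a wrong one parallels size-biasing
for branching random walks \cite{Lyons}. The functions $H$ and $J$ below appear in
\cite[Sec. VI-F]{PS}, where they serve to show that the interval of biases is non-empty. Our
contribution is to base the whole analysis on the conditional bound (\ref{eqn:conditional}).

We know of no other proof of the theorems of \cite{PS}. The analysis in \cite{CDS} compares
only paths of equal length and does not bound computation. For channel coding, Khina, Halbawi
and Hassibi \cite{KHH} extend an earlier bound of Jelinek, in general weaker than the random
coding bound, to time-invariant linear codes. Bac{\i}no\u{g}lu \cite{Bacinoglu} treats stack
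decoders whose cost is monotone along every path.

Section \ref{sec:setup} describes the problem and the scheme, and Section \ref{sec:results}
states the theorems. Section \ref{sec:examples} has two examples. The complete proofs are in
the appendix, and they rely on no result of the papers cited above.

\section{Sequential data compression with side information}\label{sec:setup}

\subsection{Problem definition}

The pairs $(U_i,V_i)$, $i\ge1$, are IID with distribution $Q$ on a finite set $\mU\times\mV$.
Logarithms are to base $2$, and $z_1^n$ stands for $(z_1,\ldots,z_n)$.

We give the encoder both a noiseless link of $R\ge0$ bits per source symbol and $\lambda\ge0$
uses per source symbol of a DMC $W$, with finite alphabets $\mX$ and $\mY$. At time $i$ it sends
\[
R_i\triangleq\lfloor iR\rfloor-\lfloor(i-1)R\rfloor \ \text{ bits}\qquad\text{and}\qquad
\lambda_i\triangleq\lfloor i\lambda\rfloor-\lfloor(i-1)\lambda\rfloor \ \text{ channel inputs}.
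\]
The source coding problem of \cite{PS} is the case $\lambda=0$, and its joint source-channel
problem is the case $R=0$. At time $m$ the decoder outputs an estimate $\widehat U_1^m(m)$ of
$U_1^m$. Probabilities are taken over the source, the code and the channel.

\begin{definition}
The {\em probability of error with delay $d$} is
$P_e(d)\triangleq\sup_n \Pr\big(\widehat U_1^n(n+d)\ne U_1^n\big)$. The {\em error exponent
with delay} is $\liminf_{d\to\infty}-\frac1d\log P_e(d)$.
\end{definition}

We identify finite source strings with the nodes of the $|\mU|$-ary tree, and call the nodes
$U_1^n$, $n\ge0$, {\em true}.

\begin{definition}
The {\em $i^{th}$ incorrect subtree} $\mC_i$ is the set of strings whose first disagreement with
the source is in position $i$. The {\em $i^{th}$ random variable of computation} $N_i$ counts
the nodes of $\mC_i$ whose metric the decoder ever computes.
\end{definition}

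\subsection{The random tree code and the stack decoder}

Fix a distribution $\beta$ on $\mX$ and let $P(y)\triangleq\sum_x\beta(x)W(y|x)$. We extend
$\beta$, $W$ and $P$ to blocks as products, an empty product being $1$.

Each branch at depth $i$ is labelled with $R_i$ fair bits and $\lambda_i$ inputs drawn from
$\beta$, all independent of each other and of the source. At time $i$ the encoder sends the
label of the $i^{th}$ true branch. Let $X_i$ be its block of inputs and $Y_i$ the resulting
block of outputs. The labels have the same distribution along every path, so the pairs
$(X_i,Y_i)$ are independent of each other and of the source and side information.

Define
\[
L_i(u,x)\triangleq Q(u|V_i)\,\frac{W(Y_i|x)}{P(Y_i)} ,
\]
and fix a real number $G$, the {\em bias}. A branch at depth $i$ with source letter $u$ and
input block $x$ has metric $G+\log L_i(u,x)$ if its bits match those received, and $-\infty$
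otherwise. The metric $\Gamma(z)$ of a node $z$ is the sum along the path to $z$. For
$\lambda=0$ and for $R=0$ these are exactly the two metrics of \cite{PS}. Almost surely, all
true nodes have finite metric.

The stack initially holds the root. Its {\em top} is a node of largest metric, with ties broken
arbitrarily. At time $m$ the decoder does the following.
\begin{enumerate}
\item While the top has depth less than $m$, {\em expand} it: remove it, compute the metrics of
its $|\mU|$ children, and insert those whose metric is finite.
\item Output the top, and keep the stack for time $m+1$.
\end{enumerate}

\section{Main Results}\label{sec:results}

\subsection{Functions of interest}

Fix $\rho\in(0,1]$ and put $s\triangleq\frac1{1+\rho}$ and $t\triangleq\rho s=1-s$. With $V$
distributed as $V_1$ and $Y$ a single letter distributed as $P$, let
\[
H(v)\triangleq\sum_{u\in\mU}Q(u|v)^s,\qquad
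J(y)\triangleq\sum_{x\in\mX}\beta(x)\Big(\frac{W(y|x)}{P(y)}\Big)^s,\qquad
\Lambda(r)\triangleq\log\E[H(V)^r]+\lambda\log\E[J(Y)^r].
\]
The last term is omitted when there is no channel. At $r=1+\rho,\ \rho,\ 1$, the values of
$\log\E[H(V)^r]$ are the functions $E_{si}(\rho),F_{si}(\rho),G_{si}(\rho)$ of \cite{PS}, and
the values of $-\log\E[J(Y)^r]$ are its functions $E_0(\rho),F(\rho),G(\rho)$. Thus
\[
\Lambda(1+\rho)=E_{si}(\rho)-\lambda E_0(\rho),\qquad
\Lambda(\rho)=F_{si}(\rho)-\lambda F(\rho),\qquad
\Lambda(1)=G_{si}(\rho)-\lambda G(\rho).
\]
Our bounds involve the three numbers
\begin{equation}\label{eqn:three}
\theta\triangleq2^{\Lambda(1+\rho)-\rho R},\qquad
\phi\triangleq2^{\Lambda(\rho)+tG-\rho R},\qquad
\tau\triangleq2^{\Lambda(1)-tG}.
\end{equation}
They also involve a finite constant $c$ that accounts for rounding. It depends only on $\rho$,
$\beta$ and $W$, and can be taken to be $1$ when $R$ and $\lambda$ are integers. We leave out
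$\rho=0$, where the conclusions of \cite{PS} are trivial.

\subsection{Probability of error with delay}

\begin{theorem}[Error exponent with delay; Theorems 1 and 2 of \cite{PS}]\label{thm:error}
Consider the scheme of Section \ref{sec:setup} and let $\rho\in(0,1]$. If
\begin{equation}\label{eqn:biaserror}
G\le\frac{1+\rho}{\rho}\big[\Lambda(1+\rho)-\Lambda(\rho)\big],
\end{equation}
then for every $\eps>0$ there is a $K_\eps<\infty$ such that, for all $d\ge0$,
\begin{equation}\label{eqn:exponent}
P_e(d)<K_\eps\,2^{-d(\rho R+\lambda E_0(\rho)-E_{si}(\rho)-\eps)}.
\end{equation}
Consequently some bias gives an error exponent with delay of at least
$\max_{0\le\rho\le1}[\rho R+\lambda E_0(\rho)-E_{si}(\rho)]$. Moreover, whether or not
(\ref{eqn:biaserror}) holds, if $\mu\triangleq\max(\theta,\phi)<1$ then
\begin{equation}\label{eqn:explicit}
P_e(d)\le\frac{c\,(d+1)\,\mu^{d+1}}{(1-\mu)^2}.
\end{equation}
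\end{theorem}

\subsection{Random variable of computation}

\begin{theorem}[Moments of computation; Theorems 3 and 4 of \cite{PS}]\label{thm:comp}
Consider the scheme of Section \ref{sec:setup} and let $\rho\in(0,1]$. If
$\rho R+\lambda E_0(\rho)>E_{si}(\rho)$ and
\begin{equation}\label{eqn:biascomp}
\frac{1+\rho}{\rho}\,\Lambda(1)<G<\frac{1+\rho}{\rho}\big[\rho R-\Lambda(\rho)\big],
\end{equation}
then $\nu\triangleq\max(\theta,\phi,\tau)<1$ and, for every $i\ge1$,
\[
\E[N_i^\rho]\le|\mU|^\rho\Big(1+\frac{c\,\nu(1+\nu)}{(1-\nu)^2}\Big).
\]
\end{theorem}

\begin{corollary}[One bias for both purposes]\label{cor:both}
Let $\rho\in(0,1]$ and $\rho R+\lambda E_0(\rho)>E_{si}(\rho)$. Then the interval
(\ref{eqn:biascomp}) is non-empty, and every bias in it gives a positive error exponent. For
every $\delta>0$, some bias in it gives an error exponent of at least
$\rho R+\lambda E_0(\rho)-E_{si}(\rho)-\delta$.
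\end{corollary}

\subsection{Proof Outline}

Errors and wasted computation both require a wrong node whose metric is at least that of a true
node. Measure both metrics from the point where the paths separate. The $\rho^{th}$ power of the
number of such wrong nodes is then at most
\[
\Big(\sum_{\text{wrong }z}2^{s\Gamma(z)}\Big)^{\rho}\cdot2^{-t\Gamma(\text{true node})}.
\]
Fix the side information and channel outputs. Apart from constants, each step multiplies the mean
of the sum by $h_i=\sum_{u,x}\beta(x)L_i(u,x)^s$. The true branch has posterior distribution
$\beta(x)L_i(u,x)$, so each step multiplies the mean of the second factor by
$\sum_{u,x}\beta(x)L_i(u,x)^{1-t}$, which is again $h_i$. The $h_i$ are independent. A step
therefore costs $\theta$ if both paths take it, $\phi$ if only the wrong path does, and $\tau$ if
only the true path does. Each theorem follows by summing one series.

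\section{Examples}\label{sec:examples}

The proofs do not depend on this section. In both examples $\lambda=0$.

\subsection{Side information}

\begin{example}
The simulations in \cite{PS} take $U$ to be a fair bit, $V$ its image under a binary symmetric
channel with crossover probability $0.1$, and $R=G=0.7$. At $\rho=1$ we have $H(v)^2=1.6$ for both
$v$, so $\theta=1.6\cdot2^{-0.7}<1$ and $\phi=\tau=\sqrt\theta$. The mean computation is therefore
bounded. Condition (\ref{eqn:biaserror}) reads $G\le\log1.6\approx0.678$ and fails, but
(\ref{eqn:explicit}) still gives an exponent of at least $(0.7-\log1.6)/2>0.01$.

The example also explains the $\delta$ in Corollary \ref{cor:both}. It is stated in
\cite[Sec. VI-G]{PS} that the largest bias allowed by (\ref{eqn:biaserror}) lies inside
(\ref{eqn:biascomp}) whenever the rate condition holds and $U$ is not a function of $V$. But when
$H$ is constant, as here, $\Lambda$ is linear and that bias is the excluded left endpoint. A
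similar point about Jelinek's bound is made in \cite{KHH}.
\end{example}

\subsection{Point to point}

\begin{example}\label{ex:two}
It is conjectured in \cite{PS} that Theorem \ref{thm:comp} with $\lambda=0$ still gives bounded
moments for $\rho>1$. With the whole interval (\ref{eqn:biascomp}), this fails at $\rho=2$. Take no
side information, $\mU=\{0,1,\ldots,2^{19}\}$, $Q(u)=2^{-57}$ for $u\ne0$, $R=4$ and $G=8$. Then
$H=Q(0)^{1/3}+1<2$. Hence $E_{si}(2)<3<2R$ and the interval (\ref{eqn:biascomp}) contains
$[3/2,9]$, so both hypotheses hold.

A matching branch has metric greater than $7$ for the letter $0$, and equal to $-49$ for any other
letter. Condition on $U_1=1$, so that $\Gamma(U_1)=-49$. Let $S_n$ count the strings with matching
bits that consist of $7n$ zeros followed by $n$ non-zero letters. These strings lie in $\mC_1$, and
all their non-empty prefixes have positive metric. They must all be expanded before the node $U_1$
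can be, and if $U_1$ is never expanded then $N_1=\infty$. In either case $N_1\ge S_n$.

The string of $7n$ zeros matches with probability $2^{-28n}$. Given that it does, $S_n$ has mean
$2^{19n}2^{-4n}=2^{15n}$. By Jensen's inequality,
$\E[N_1^2\mid U_1=1]\ge2^{-28n}2^{30n}=4^n$ for every $n$, so $\E[N_1^2]=\infty$.
\end{example}

\section{Conclusion}

The error and computation theorems of \cite{PS}, for noiseless and noisy links, were obtained from
one conditional bound. Their conditions on the bias and rate reduce to $\phi\le\theta$ for the error
exponent and $\theta,\phi,\tau<1$ for computation. Example \ref{ex:two} shows that the latter
conditions do not control the second moment of computation. It leaves open whether a narrower range
of bias would, and we make no claim on that question.

\section{Appendix - Proofs}

\subsection{Error events}

For $j\ge0$ and $l,k\ge1$, define
\[
M_{j,l,k}\triangleq\#\big\{z\in\mC_{j+1}:\ z\text{ has depth }j+l\text{ and }
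\Gamma(z)\ge\Gamma(U_1^{j+k})\big\}.
\]

\begin{lemma}\label{lem:stack}
If a node $z\in\mC_{j+1}$ of depth $j+l$ is the top of the stack at some point during time $m$, then
$z$ is counted by $M_{j,l,k}$ for some $k$ with $1\le k\le m-j$.
\end{lemma}

\begin{IEEEproof}
The stack always holds exactly one true node, because expanding a true node inserts the next one.
Its depth is at most $m$. Its depth exceeds $j$, because the ancestor $U_1^j$ of $z$ has already been
expanded. Its metric is at most that of the top.
\end{IEEEproof}

\subsection{Comparing the wrong paths with the true path}

Define
\[
h_i\triangleq\sum_{u\in\mU}\sum_{x\in\mX^{\lambda_i}}\beta(x)L_i(u,x)^s,\qquad
a_i\triangleq2^{sG-R_i}h_i,\qquad b_i\triangleq2^{-tG}h_i .
\]
These are functions of $(V_i,Y_i)$. Let $\mO$ denote the whole sequence $(V_i,Y_i)_{i\ge1}$.

\begin{lemma}\label{lem:main}
For $\rho\in(0,1]$, every bias, and all $j\ge0$ and $l,k\ge1$,
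\begin{equation}\label{eqn:conditional}
\E[M_{j,l,k}^\rho\mid\mO]\le\prod_{i=j+1}^{j+l}a_i^\rho\ \prod_{i=j+1}^{j+k}b_i .
\end{equation}
Consequently, with $x^+=\max(x,0)$,
\begin{equation}\label{eqn:main}
\E[M_{j,l,k}^\rho]\le c\,\theta^{\min(l,k)}\,\phi^{(l-k)^+}\,\tau^{(k-l)^+}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\Gamma'(z)=\Gamma(z)-\Gamma(U_1^j)$, and let $Z$ be the sum of $2^{s\Gamma'(z)}$ over the nodes
$z\in\mC_{j+1}$ of depth $j+l$. By the definition of $M_{j,l,k}$,
\[
M_{j,l,k}\le Z\,2^{-s\Gamma'(U_1^{j+k})}.
\]

{\em The wrong paths.} Let $\mT$ consist of $\mO$, the source, and the labels of the true path. Given
$\mT$, the other labels are still independent and keep their original distributions. So for each $z$
in the sum,
\[
\E[2^{s\Gamma'(z)}\mid\mT]=\prod_{i=j+1}^{j+l}2^{sG-R_i}\sum_x\beta(x)L_i(z_i,x)^s,
\]
where $2^{-R_i}$ is the probability that the bits of a branch match. Summing the right side over all
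letters $z_{j+1},\ldots,z_{j+l}$ gives $\E[Z\mid\mT]\le\prod_{i=j+1}^{j+l}a_i$. By Jensen's inequality
and $\rho s=t$,
\begin{equation}\label{eqn:jensen}
\E[M_{j,l,k}^\rho\mid\mT]\le\prod_{i=j+1}^{j+l}a_i^\rho\ \prod_{i=j+1}^{j+k}2^{-tG}L_i(U_i,X_i)^{-t}.
\end{equation}

{\em The true path.} Given $\mO$, the pairs $(U_i,X_i)$ are independent, and by Bayes' rule
$(U_i,X_i)=(u,x)$ with probability $\beta(x)L_i(u,x)$. Since $1-t=s>0$,
\[
\E[L_i(U_i,X_i)^{-t}\mid\mO]=\sum_{u,x}\beta(x)L_i(u,x)^{1-t}=h_i .
\]
Averaging (\ref{eqn:jensen}) given $\mO$ now yields (\ref{eqn:conditional}).

{\em The observations.} The $h_i$ are independent, so the mean of (\ref{eqn:conditional}) factors over
time. The first $\min(l,k)$ factors are $\E[a_i^\rho b_i]$. The remaining $|l-k|$ factors are
$\E[a_i^\rho]$ if $l>k$, and $\E[b_i]$ if $k>l$. Now $h_i$ is $H(V_i)$ times the product of $J$ over
the $\lambda_i$ letters of $Y_i$, so
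\[
\E[h_i^r]=\E[H(V)^r]\ \E[J(Y)^r]^{\lambda_i}.
\]
If $R$ and $\lambda$ are integers, the three kinds of factor are therefore exactly the numbers
$\theta$, $\phi$ and $\tau$ of (\ref{eqn:three}), and (\ref{eqn:main}) holds with $c=1$.

For general rates, over any $n$ consecutive times the sums of the $R_i$ and of the $\lambda_i$ are
within $1$ of $nR$ and $n\lambda$. Rounding thus multiplies each of the two runs of factors by at most
$2^\rho\kappa$. Here $\kappa$ is the largest of the finite numbers $\E[J(Y)^r]^{\pm1}$ for
$r\in\{\rho,1,1+\rho\}$, or $1$ if there is no channel. So (\ref{eqn:main}) holds with
$c=(2^\rho\kappa)^2$.
\end{IEEEproof}

\subsection{Probability of error}

\begin{IEEEproof}[Proof of Theorem \ref{thm:error}]
Suppose $\widehat U_1^n(n+d)\ne U_1^n$. The output at time $n+d$ then lies in $\mC_{j+1}$ for some
$j<n$, and has depth $j+l$ with $l=n+d-j>d$. By Lemma \ref{lem:stack}, $M_{j,l,k}\ge1$ for some
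$k\le l$. For each such pair $(l,k)$, Markov's inequality and (\ref{eqn:main}) bound the probability of
this by $c\,\theta^k\phi^{l-k}\le c\mu^l$. If $\mu<1$, then
\[
P_e(d)\le c\sum_{l>d}l\mu^l\le c\,(d+1)\mu^d\sum_{m\ge1}m\mu^m
=\frac{c\,(d+1)\mu^{d+1}}{(1-\mu)^2},
\]
where we used $d+m\le(d+1)m$. This is (\ref{eqn:explicit}).

Condition (\ref{eqn:biaserror}) says that $\phi\le\theta$, so that $\mu=\theta$, and
(\ref{eqn:exponent}) says that $P_e(d)<K_\eps\theta^d2^{\eps d}$. If $\theta<1$, this follows from
(\ref{eqn:explicit}) because $(d+1)2^{-\eps d}$ is bounded. If $\theta\ge1$, it holds with $K_\eps=2$.

Finally, $\rho R+\lambda E_0(\rho)-E_{si}(\rho)$ is continuous on $[0,1]$ and vanishes at $0$. If its
maximum is positive, choose a bias satisfying (\ref{eqn:biaserror}) for a maximizing $\rho$. Otherwise
there is nothing to prove.
\end{IEEEproof}

\subsection{Random variable of computation}

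\begin{IEEEproof}[Proof of Theorem \ref{thm:comp}]
The rate condition says that $\theta<1$, and (\ref{eqn:biascomp}) says that $\tau<1$ and $\phi<1$. A
node counted by $N_{j+1}$ is a child either of $U_1^j$ or of an expanded node of $\mC_{j+1}$. By Lemma
\ref{lem:stack}, therefore, $N_{j+1}\le|\mU|\big(1+\sum_{l,k\ge1}M_{j,l,k}\big)$. Since $x^\rho$ is
subadditive, (\ref{eqn:main}) gives
\[
|\mU|^{-\rho}\,\E[N_{j+1}^\rho]\le1+c\sum_{l,k\ge1}\nu^{\max(l,k)}
=1+c\sum_{m\ge1}(2m-1)\nu^m=1+\frac{c\,\nu(1+\nu)}{(1-\nu)^2},
\]
as claimed.
\end{IEEEproof}

\subsection{Choosing the bias}

\begin{IEEEproof}[Proof of Corollary \ref{cor:both}]
By hypothesis $\theta<1$. Every bias in (\ref{eqn:biascomp}) has $\phi<1$, so (\ref{eqn:explicit}) gives
a positive exponent.

The function $\Lambda$ is a non-negative combination of cumulant generating functions, so it is convex
with $\Lambda(0)=0$. Hence $\Lambda(\rho)+\Lambda(1)\le\Lambda(1+\rho)$, that is, $\phi\tau\le\theta$.
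As $G$ varies, $\theta$ stays fixed and $\phi$ takes every positive value. Any $G$ with
$\theta<\phi<1$ has $\tau\le\theta/\phi<1$, and so lies in (\ref{eqn:biascomp}). By
(\ref{eqn:explicit}) its exponent is at least $-\log\phi$, which can be made arbitrarily close to
$-\log\theta=\rho R+\lambda E_0(\rho)-E_{si}(\rho)$.
\end{IEEEproof}

\end{document}
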